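# On the Complexity of Leader-Follower Spectrum Pricing with Capacity Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Primary users that lease spare spectrum have limited capacities, and they need not set their prices at the same time. For linear demand with strict capacity constraints, Xu, Lui and Chiu solve the simultaneous game of $N$ primary users in at most $N$ search steps. They also solve the leader-follower game of two users in closed form. In this paper, we show that these results have no efficient common generalization unless P = PSPACE. We keep their market model and let $N$ users announce prices one at a time. We first construct markets in which, as the leader's price varies, the set of sold-out followers takes all $2^{N-1}$ possible values. We then prove that it is PSPACE-hard to compare the leader's price in an exact, pure subgame perfect equilibrium with a threshold, when $N$ is part of the input and the parameters are written in binary. If the constant term of the leader's demand may be negative, it is PSPACE-hard even to approximate this price within a factor $2^{N^{1/5}}$.

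## 1. Introduction

In a spectrum market, licensed primary users (PUs) compete to lease bandwidth to secondary users. A standard model derives linear demands from a quadratic utility, with one substitutability parameter shared by all PUs [2]. Xu, Lui and Chiu [1] add strict, or *type-I*, capacity constraints. They find the Nash equilibrium of the static oligopoly by a search in which the set of capacity-insufficient PUs only grows. For a leader and one follower, they derive the equilibrium in four cases.

It is natural to ask whether the leader-follower analysis also extends to an oligopoly. The problem looks simple. Each PU chooses one number, has one constraint, and is affected by its rivals only through one weighted sum of prices. Every PU benefits when a rival raises its price. If no capacity binds, backward induction is a recursion on affine functions.

We show that capacities make the problem as hard as any problem solvable in polynomial space. The mechanism is already visible in Case 2 of the leader-follower game in [1]. A sold-out follower reacts more steeply, so its predecessor charges more. In a longer sequence, this can take the predecessor *off* its own capacity bound, and the monotonicity behind the static search is lost.

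Our contributions are the following.

- We construct markets in which every subset of the $N-1$ followers is the sold-out set for some price of the leader (Theorem 1). This is the largest possible number of cases. If the same followers moved simultaneously, at most $N$ sets would occur.
- We prove that comparing the leader's equilibrium price with a threshold is PSPACE-hard, even when all demand intercepts are positive (Theorem 2(a)). Pure subgame perfect equilibria exist in our instances, and all of them give the same answer.
- We prove PSPACE-hardness of approximating that price within a factor $2^{N^{1/5}}$ (Theorem 2(b)). Here all utility parameters remain positive, but the leader's demand intercept is negative.

The results concern exact equilibria. The constructions use rational coefficients of polynomial length and exponentially different magnitudes.

Section 2 presents the model. Section 3 analyzes the followers' response and gives the exponential example. Section 4 proves the hardness results. We discuss related work in Section 5 and conclude in Section 6.

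## 2. System Model

In this section, we recall the type-I market of [1] and introduce the followers used in our constructions.

### 2.1 Secondary Users

A market has parameters $\alpha_i>0$ and $\beta_i>\mu>0$ for $i=1,\dots,N$. Let $\mathbf T$ have diagonal entries $\beta_i$ and off-diagonal entries $\mu$. At prices $\mathbf p$, the demands are

$$\mathbf q=\mathbf T^{-1}(\boldsymbol\alpha-\mathbf p).$$

The entries of $\mathbf a=\mathbf T^{-1}\boldsymbol\alpha$ are the *intercepts*. As in [1], the formula applies at all prices, and unserved demand does not pass to other PUs.

### 2.2 Primary Users and Leader-Follower Game Model

PU $i$ has capacity $q_i^a>0$ and revenue $p_i\min\{q_i,q_i^a\}$. The PUs choose prices $p_i\ge0$ in the order $1,\dots,N$, each observing all earlier prices. Zero prices are never optimal in our instances, so excluding them changes nothing. We call PU1 the leader. SPE means pure subgame perfect equilibrium.

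**Lemma 1.** *Let $w_i>0$ with $\sum_iw_i<1$, and let $\mathbf a$ be given. Set*

$$\mu=\Big(1-\sum_jw_j\Big)^{-1},\qquad \beta_i=\mu+\frac1{w_i},\qquad \alpha_i=\frac{a_i}{w_i}+\mu\sum_ja_j.$$

*In terms of the bids $y_i=w_ip_i$ and their sum $Y$, the demands are $q_i=a_i-y_i+w_iY$.*

**Proof:** The Sherman–Morrison formula gives $\mathbf T^{-1}=\operatorname{diag}(\mathbf w)-\mathbf w\mathbf w^{\top}$, and $\boldsymbol\alpha=\mathbf T\mathbf a$. ∎

We call $w_i$ the *weight* of PU $i$, and rescale its revenue to $y_i\min\{q_i,q_i^a\}$.

### 2.3 Tight and Free Followers

Fix a sufficiently small $\varepsilon>0$. Constants in $O(\cdot)$ are absolute. Each follower has parameters $(w,k,\theta)$, and we always require

$$N\le\varepsilon^{-0.001},\qquad \varepsilon^{1.1}\le w\le\varepsilon^{1.04},\qquad 1\le k\le1.1,\qquad |\theta|\le\varepsilon. \tag{1}$$

A follower's *move* is $z=y-k$. The leader's move is $y_1-\bar y$, for a reference bid $\bar y\in(0,2]$. The *state* $s$ is the sum of the moves made so far, and the *outcome* $Z$ is the sum of all moves.

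We give each follower the intercept $k(2-w)-w(\bar y+\sum_{j\ge2}k_j+\theta)$, which exceeds $3k/2$. Its demand is then

$$q=k(1-w)-z+w(Z-\theta). \tag{2}$$

A *tight* follower has capacity $k(1-w)$. A *free* follower has $k=1$, $\theta=0$ and capacity $2$.

A *chain* consists of the last $t$ followers. By (2), its subgame depends only on the state. We consider states $s\ge-2(N-t)$, which include all those that can arise. We build chains backwards, so **a user added later moves earlier**.

The *excess* of an SPE of a chain started at $s$ is $Z-s$. Suppose a new first user moves from $s$ to $x=s+z$, and its successors produce excess $e(x)$. Expanding (2) gives

$$(k+z)q=k^2(1-w)+kw(s-\theta)+\big[kw\,e(x)-z^2\big]+wz(Z-\theta). \tag{3}$$

The revenue is at most (3), with equality when demand does not exceed capacity. Thus the user pays a quadratic cost to reach a state with large excess.

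**Lemma 2.** *Every chain has an SPE whose outcome is an upper semicontinuous function of the state. In any SPE started at $s$, the excess and each move on the equilibrium path have absolute value at most $\varepsilon^{1.03}(1+|s|)$.*

**Proof:** See the Appendix. ∎

The *window* of a chain of $t$ users is the interval $|s|\le\varepsilon-2t\varepsilon^{1.03}$. It contains $[-\varepsilon/2,\varepsilon/2]$. An equilibrium move from one window ends in the interior of the next. For moves between windows, the last term of (3) is $O(w\varepsilon^2)$.

## 3. Leader-Follower Game with Type-I Capacity Constraints

In this section, we describe how the response of a chain changes when a user is added.

### 3.1 Affine Responses

Suppose the successors produce $Z=L(x)$, where $L$ is affine with slope $f$ close to $1$. The new user's revenue is concave in $z$. Its unconstrained optimum, and the move at which demand equals $k(1-w)$, are respectively

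$$z^0=\frac{w\,[L(s)-\theta+k(f-1)]}{2(1-wf)},\qquad z^1=\frac{w\,[L(s)-\theta]}{1-wf}. \tag{4}$$

The unique best move is $z^0$ for a free user and $\max\{z^0,z^1\}$ for a tight user. The new outcome is $L(s)+fz$. A tight user has spare capacity to the left of the *switching point* $L(s)=\theta+k(f-1)$, and is sold out to its right.

Start from $L(s)=s$ and fix one formula in (4) for each user, taking $z^0$ for free users. We call the resulting function a *line* of the chain. Its *address* $X$ is half the total weight of the users assigned $z^1$.

**Lemma 3.** *Let $W$ be the total weight of the chain. For every line and every $|s|\le\varepsilon$,*

$$|L(s)-s|\le\varepsilon^2,\qquad |z^0|,|z^1|\le3w\varepsilon,\qquad f=1+W/2+X+O(\varepsilon^2).$$

*A new tight user with $\theta=\omega-kW/2$, where $|\omega|\le\varepsilon/4$, has switching point $\omega+kX+O(\varepsilon^2)$.*

**Proof:** Use induction on the chain. By (4), a user changes $L$ by at most $4w\varepsilon$. It increases $f$ by $wf^2/(2(1-wf))$ or by twice this amount, that is, by $w/2+O(w\varepsilon)$ or $w+O(w\varepsilon)$. Sum these changes using $W\le\varepsilon^{1.039}$. The last claim follows by substitution. ∎

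We call $\omega$ the *offset* of the tight user. The switching point moves with the address, so one user can split many lines, each at a different place.

### 3.2 Pieces and Spikes

Where two lines meet, earlier movers create jumps and ties. We enclose these in small intervals.

**Definition 1.** *A **spike** is a closed interval of radius $\rho\ge\varepsilon^{1.9}$ on which every equilibrium excess lies in $[-\rho,\rho]$. A finite family of disjoint spikes **describes** a chain if, on each remaining interval of the window, the equilibrium path is unique and follows one line. These remaining intervals are the **pieces**.*

All our spikes lie in $[-\varepsilon/4,\varepsilon/4]$. When a user of weight $w$ is added, we *enlarge* each spike about its center from radius $\rho$ to $\rho+2\sqrt{w\rho}$.

**Lemma 4.** *Add a user to a described chain. Let an equilibrium move lead from a state $s$ in the new window to $x$.*

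*(i) If $x$ lies in a piece, the move is the best move given by (4) for that piece's line.*

*(ii) Otherwise, there is a spike of some radius $\rho$ whose enlargement contains $s$ and $x$, and for which $|x-s|\le2\sqrt{w\rho}$ and $|e(x)|\le\rho$.*

**Proof:** See the Appendix. ∎

Consequently, disjoint enlarged spikes are spikes of the new chain. Overlapping ones may be replaced by an interval containing them. Outside the enlargements, the move stays within its piece and follows (4). If a piece contains its switching point, we place a new spike of radius $\varepsilon^{1.9}$ at $\omega+kX$. The two resulting pieces have addresses $X$ and $X+w/2$.

### 3.3 Exponentially Many Capacity Cases

**Theorem 1.** *For every $N\ge2$, there is a market with positive intercepts that has the following property. For each subset of the $N-1$ followers, some price of the leader induces a unique equilibrium path on which exactly that subset is sold out.*

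**Proof:** Take $\varepsilon=2^{-CN}$ for a large constant $C$, and put $D_i=\varepsilon^{1.05}100^{-i}$. In round $i=1,\dots,N-1$, add a tight user with $k=1$, weight $2D_i$ and offset $D_i/2$. For $b\in\{0,1\}^i$, write $X_b=\sum_{j\le i}b_jD_j$.

An enlargement increases $\sqrt\rho$ by at most $\sqrt w$. Hence a spike created in round $i$ always satisfies

$$\sqrt\rho\le\varepsilon^{0.95}+\sum_{j>i}\sqrt{2D_j}\le\varepsilon^{0.95}+\sqrt{2D_i}/9,$$

and so $\rho<D_i/8$.

We claim that after round $i$ there is one piece for each address $X_b$. This piece contains the interval of radius $D_i/4$ about $X_b$, and no spike from the first $i$ rounds ever enters that interval.

Indeed, by Lemma 3, round $i+1$ splits this piece with a spike centered at $X_b+D_{i+1}/2$. That spike and the two new intervals lie inside the old interval, and the radius bound keeps them disjoint. The first round splits the whole window in the same way. This proves the claim.

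Finally, give the leader weight $\varepsilon$, intercept $2$, capacity $2$ and $\bar y=1$. After the bid $1+X_b$, the user of round $i$ is sold out exactly when $b_i=1$. ∎

For comparison, suppose these followers moved simultaneously. Their best responses are $\max\{m_i/2,m_i-q_i^a\}/(1-w_i)$, where $m_i=a_i+w_i\sum_{j\ne i}y_j$. This map is increasing and is a contraction in the norm $\max_i|y_i|/w_i$. Its fixed point therefore increases with $y_1$. Follower $i$ is sold out exactly when $m_i\ge2q_i^a$, so the sold-out sets are nested and at most $N$ occur.

## 4. Hardness of the Leader-Follower Game

In this section, we use spikes to store numbers. We create one spike for each assignment of a quantified formula. Each further user acts on all of them at once, and neighboring spikes are merged until one remains.

### 4.1 Operations on Spikes

**Definition 2.** *A spike has **height in** $[h^-,h^+]$ if every equilibrium excess on it is at most $h^+$, and at some state in it, called a **peak**, every equilibrium excess is at least $h^-$.*

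An estimate for "the height" refers to both bounds. This makes the argument independent of how ties are broken. A spike is *isolated* if its enlargement meets no other enlarged spike.

**Lemma 5.** *Add a user of weight $w$. Consider an isolated spike with height in $[h^-,h^+]$, where $\varepsilon^{1.7}\le h^-\le h^+\le\rho\le100h^-$.*

*(a) Its new height is in $[h^--3\sqrt{w\rho},\ h^++3\sqrt{w\rho}]$.*

*(b) If the user is free and $h^+/w$ is sufficiently small, its new height bounds can be taken as*

$$\sqrt{wh^\pm}\,\big(1+O(\sqrt{h^+/w}+\varepsilon^{0.3})\big).$$

*The new radius is then at most $50$ times the new lower bound.*

**Proof:** See the Appendix. ∎

Thus a spike is almost unaffected by small weights and grows under large ones. The next lemma *plants* a spike of prescribed height.

**Lemma 6.** *Suppose a tight user has just created a spike at a switching point. Let $K\le\varepsilon^{-0.01}$ be sufficiently large, and let $2^M\ge K\log(1/\varepsilon)$ and $gK^{-M}\ge\varepsilon^{1.1}$. Add two free users of weight $\varepsilon^{1.1}$, then free users of weights $gK^{j+2-M}$ for $j=0,\dots,M-1$, subject to (1). If the spike stays isolated, it ends with height $g(1+O(1/K))$ and radius at most $50$ times its lower height bound.*

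**Proof:** See the Appendix. ∎

The last operation is a *gate*. It merges one or two input spikes with an auxiliary spike, called a *probe*.

**Lemma 7.** *Add a free user of weight $Q^2\sigma$, and put $\sigma'=Q\sigma$. Let $\eta\ge1/Q+\varepsilon^2/\sigma$ be sufficiently small. Suppose spikes $J_0,J_*$ and possibly $J_1$ have radii at most $300\sigma$, centers*

$$\bar x,\qquad \bar x+d\sigma',\qquad \bar x+D\sigma'\qquad(1/5\le d\le1,\ \ 4\le D\le6),$$

*and heights within $\eta\sigma$ of $h_0\sigma,\ r\sigma,\ h_1\sigma$. Assume that $1.4\le r\le2.1$, and that $h_0$, $h_1$ and*

$$\psi=\frac{d^2+r-h_0}{2d}$$

*lie in $[0.9,1.1]$. Take an interval of radius $50\sigma'$, centered within $\sigma'$ of $\bar x$, that meets no other enlarged spike. It is a spike of the new chain, with height*

$$\sigma'\big(\max\{\sqrt{h_0},\sqrt{h_1},\psi\}+O(\eta)\big).$$

*The term $\sqrt{h_1}$ is omitted if $J_1$ is absent.*

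**Proof:** See the Appendix. ∎

The term $\psi$ decreases with $h_0$, which supplies negation. Write $h_i=1+v_i$ and choose

$$r=1+2d-d^2+dc. \tag{5}$$

Apart from the error $O(\eta)$, the new height is $\sigma'(1+v')$, where

$$v'=\tfrac12\max\{v_0,\ v_1,\ c-v_0/d\}+O(v_0^2+v_1^2). \tag{6}$$

### 4.2 Evaluating a Quantified Formula

**The source problem.** Quantified 3-SAT is PSPACE-complete [15]. For clause $j$, add two innermost existential bits. Let $S_j$ be the sum of these bits and the number of true literals, minus $3$. Since $|S_j|\le3$, the sum $\sum_j8^jS_j$ vanishes exactly when every $S_j$ does. The formula is therefore equivalent to a quantified integer equation

$$S(b)=u_0+\sum_iu_ib_i=0.$$

Put $E=1+\sum_{i\ge0}|u_i|$. Evaluate $|S(b)|/E$ by taking minima at existential variables and maxima at universal ones. We rewrite each minimum as $1-\max\{1-U,1-U'\}$, inserting a dummy variable with coefficient zero for each complement.

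We obtain $n$ *levels*, with $U_n(b)=|S(b)|/E$ and, according to the level,

$$U_{i-1}(b)=\max\{U_i(b0),U_i(b1)\}\qquad\text{or}\qquad U_{i-1}(b)=1-U_i(b0).$$

The final value $U_0$ is $0$ if the formula is true and at least $1/E$ otherwise.

Let $\ell$ be the larger of $n+\lceil\log_2E\rceil$ and a large constant. In this reduction, $o(1)$ refers to $\ell\to\infty$. Set

$$m=\lceil2\log_2\ell\rceil,\quad Q=(8/5)^{2^m},\quad P=Q^{2^m},\quad \delta=Q^{-(m+2)n},\quad \varepsilon=2^{-100\ell^{10}}.$$

**The schedule.** We first add users that plant spikes, as specified below. We then add one free user for each *stage* $t=0,\dots,T-1$. Stage $t$ has a ratio $Q_t$, and its user has weight $Q_t^2\sigma_t$, where

$$\sigma_{t+1}=Q_t\sigma_t,\qquad \sigma_T=\varepsilon^{1.05}.$$

A stage is either a gate or *idle*, meaning that no spikes merge. The schedule has three parts.

1. With $Q_t=P$, use $2m+1$ idle stages, one *read* gate, $n+1$ *fold* gates, one idle stage, and an even number of *amplify* gates.
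2. Use $m$ idle stages with ratios $P^{1/2},P^{1/4},\dots,P^{1/2^m}=Q$.
3. With $Q_t=Q$, for each $i=n,\dots,1$, use $m$ idle stages followed by the gate for level $i$.

At the gate for level $i$, the scale $\sigma_{t+1}$ equals $\lambda_i=\sigma_TQ^{-(m+1)(i-1)}$. Define

$$D_i=5\lambda_i+u_i\lambda_n/E\in[4\lambda_i,6\lambda_i],\qquad X_b=\sum_ib_iD_i\in[0,7\lambda_1].$$

**The computation.** Each assignment $b$ starts with a *signal* spike of height $\sigma_0$, centered at

$$X_b+\frac{\delta X_b}{21\lambda_1}\,\sigma_{2m+2}. \tag{7}$$

The probe of the read gate has $r=23/16$ and center $X_b+\sigma_{2m+2}/4$. Lemma 7 thus applies with $d=1/4-\delta U/3$, where $U=X_b/(7\lambda_1)$. It gives $\psi=1+\delta U+O(\delta^2)$. We center the merged signal at $X_b$.

From now on, a signal of height approximately $\sigma_t(1+B+AU)$ stores the value $U\in[0,1]$. The pair $(B,A)$ is common to all signals and starts at $(0,\delta)$. Lemma 5(b) and Eqn. (6) give the following operations to first order. Here $U'$ is the value of the right input.

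| Stage | $d$ | $c$ | New value | New $(B,A)$ |
|---|---|---|---|---|
| idle | – | – | $U$ | $(B/2,\ A/2)$ |
| fold at $\varphi\in[0,1]$ | $1$ | $2(B+A\varphi)$ | $\lvert U-\varphi\rvert$ | $((B+A\varphi)/2,\ A/2)$ |
| amplify | $1/4$ | $5(B+A)$ | $1-U$ | $((B+A)/2,\ 2A)$ |
| maximum | $1$ | $0$ | $\max\{U,U'\}$ | $(B/2,\ A/2)$ |
| complement | $1$ | $2(B+A)$ | $1-U$ | $((B+A)/2,\ A/2)$ |

The gates of Part 1 have one input. The fold points, multiplied by $7\lambda_1$, are

$$\tfrac52\sum_i\lambda_i-u_0\lambda_n/E,\qquad \tfrac52\lambda_1,\quad\dots,\quad\tfrac52\lambda_n.$$

Subtracting the first from $X_b$ leaves

$$\sum_i\tfrac52(2b_i-1)\lambda_i+\lambda_nS(b)/E.$$

Each term of the sum exceeds, in absolute value, everything after it. Hence each further fold removes the leading term, up to an overall sign. The stored value becomes $U_n(b)/\Lambda$, where $\Lambda=7\lambda_1/\lambda_n$.

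We replace $A$ by $A/\Lambda$, so that the same heights store $U_n(b)$. After the idle stage, we use pairs of amplify gates until $Q^{-1/16}\le A<4Q^{-1/16}$. Each pair preserves the stored value.

In Part 3, the gate for level $i$ merges the signals at $X_b$ and $X_b+D_i$, for every $b\in\{0,1\}^{i-1}$. The result is centered at $X_b$ and stores $U_{i-1}(b)$.

**Planting the spikes.** A gate at stage $t$ needs probes of height $r\sigma_t$, with $r$ given by (5). For the read gate we use $(d,c)=(1/4,0)$. Let $j=m$ in Part 3, $j=2m$ for folds, and $j=2m+1$ for read and amplify gates. We plant the probes with height

$$g=\sigma_{t-j}\,r^{2^j}. \tag{8}$$

They will stay almost unchanged until stage $t-j$, and then undergo $j$ square roots.

Each planting round consists of one tight user and the free users of Lemma 6, with $M=\ell^5$. There is one round per gate, in decreasing order of $t$. It uses $K=Q_t^{1/8}$, $k=1$ and offset $d\sigma_{t+1}$. The tight user's weight is $2D_i$ for level $i$, and $\varepsilon^{1.1}$ for a gate of Part 1.

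A final round plants the signals. It uses $g=\sigma_0$ and $K=P^{1/8}$. Its tight user has weight $\varepsilon^{1.1}$, offset $0$ and $k=1+\delta\sigma_{2m+2}/(21\lambda_1)$.

With the final pair $(B,A)$, define

$$h^*=\sigma_T\Big(1+B+\frac A{2E}\Big).$$

**Lemma 8.** *This chain has fewer than $\ell^9$ users, satisfies (1), and has rational parameters computable in polynomial time. It is described by the single spike $[-50\sigma_T,50\sigma_T]$. The height is at most $h^*(1-Q^{-1/8})$ if the formula is true, and at least $h^*(1+Q^{-1/8})$ if it is false.*

**Proof:** See the Appendix. ∎

### 4.3 The Leader's Price

It remains to add a leader whose decision reveals this height.

**Theorem 2.** *Consider type-I markets with rational parameters $\alpha_i>0$, $\beta_i>\mu>0$ and $q_i^a>0$, written in binary, in which $N$ PUs set prices one at a time. The following problems are PSPACE-hard.*

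*(a) Decide whether the leader's SPE price exceeds a given rational number. This holds even if all intercepts are positive, an SPE exists, and all SPEs give the same answer.*

*(b) Find a number within a factor $2^{N^{1/5}}$ of the leader's price in some SPE. This holds even if all intercepts except the leader's are positive and an SPE exists.*

**Proof:** Use the chain of Lemma 8, and put $H=Qh^*$. Let $y_*=1$ for (a) and $y_*=h^*$ for (b). Define the leader by

$$\bar y=y_*+H,\qquad \frac{w_1}{1-w_1}=\frac{QH}{\bar y},\qquad a_1=2(1-w_1)y_*-w_1\sum_{j\ge2}k_j,\qquad q_1^a=3.$$

Since $1-w_1\ge1/(Q+1)$, the weights sum to less than $1$.

A bid $y$ gives the state $s=y-\bar y$ and the demand $(1-w_1)(2y_*-y)+w_1e(s)$. By Lemma 2, this demand is below $3$. After dividing the revenue by $1-w_1$ and subtracting $y_*^2$, the leader maximizes

$$V(s)=-(s+H)^2+QH(1+s/\bar y)\,e(s).$$

The second term has absolute value at most $Q(H+|s|)|e(s)|$. We consider three cases.

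**Case 1:** $|s|\ge\varepsilon/2$. Lemma 2 and $Q\le\varepsilon^{-0.01}$ give $V(s)\le-s^2/4$.

**Case 2:** $|s|<\varepsilon/2$ and $s$ is outside the spike. Lemma 3 gives $V(s)=-(s+H)^2+O(Q\varepsilon^3)$. The error is $o((h^*)^2)$.

**Case 3:** $s$ is in the spike. Then $|s|,|e(s)|\le50h^*$, so

$$V(s)=H^2\big(e(s)/h^*-1+O(1/Q)\big).$$

Against the upper semicontinuous continuation of Lemma 2, $V$ attains its maximum over $y\ge0$. Hence an SPE exists.

Now take any SPE. If the formula is true, every state in Cases 1 and 3 is worse than $s=-H$. If it is false, a peak beats every state in Cases 1 and 2. Therefore

$$|y_1-y_*|\le h^*\quad\text{if true},\qquad |y_1-y_*-Qh^*|\le50h^*\quad\text{if false}. \tag{9}$$

For (a), we have $w_1\le QH\le\varepsilon$, so $a_1>0$. All intercepts are positive, and hence so are all $\alpha_i$. By (9), the price $(1+H/2)/w_1$ separates the two answers.

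For (b), the possible prices for the two answers differ by a factor of at least $Q/4$. This exceeds $4^{N^{1/5}}$, because $Q\ge1.6^{\ell^2}$ and $N\le\ell^9$. The stated approximation thus decides the formula.

It remains to check that $\alpha_i>0$ in (b). Put $\kappa=\sum_{j\ge2}k_j$. Then $\sum_ja_j\ge\kappa/2$, $a_1/w_1\ge-\kappa$ and $\mu\ge Q/2$. Positivity follows from the formula in Lemma 1. ∎

## 5. Related Work

Price competition among primary users was studied by Niyato and Hossain [2], and with capacities in a duopoly by Jia and Zhang [3]. The closest work is that of Xu, Lui and Chiu [1], whose market model we use. Furth and Kovenock [4] study price leadership with capacities in a differentiated duopoly. Cai, Agarwal and Wierman [5] study capacity-constrained followers in quantity competition. Long sequences of movers have been analyzed in smooth models by Anderson and Engers [6] and by Hinnosaar [7]. Hinnosaar's recursion on the final aggregate suggested tracking a single response function here.

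Hardness is known for more expressive hierarchical models. Jeroslow [8] proves that $k$-level linear programming is $\Sigma^p_{k-1}$-hard, and Sugishita and Carvalho [9] prove completeness. Grüne et al. prove $\Sigma_2^p$-completeness for pricing against a combinatorial follower [10], and PSPACE-completeness for multilevel selection games [11]. Subgame perfect equilibria are PSPACE-hard in sequential scheduling [12], voting [13] and round-robin allocation [14]. These reductions encode the instance in general constraints or in discrete choices, neither of which is available in the market of [1]. To our knowledge, no hardness result, even NP-hardness, has been published for sequential pricing in this market.

Several ingredients are borrowed. The digit encoding in Section 4.2 is the usual reduction to subset sum. The existence argument is standard for continuous games of perfect information; see Harris [16]. The competing parabolas in Lemma 7 form a one-dimensional power diagram [17]. Repeated folding is familiar from lower bounds for neural networks [18].

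## 6. Conclusion

This paper shows a limit on extending the type-I analysis of [1]. The static oligopoly takes at most $N$ search steps, and the leader-follower duopoly has a closed form. With $N$ sequential movers, all $2^{N-1}$ capacity cases of the followers can occur, and finding the leader's exact equilibrium price is PSPACE-hard.

Our reduction relies on exponentially small revenue differences. It does not establish hardness for coarse approximate equilibria, for a fixed number of users, or for the type-II model of [1]. We also do not prove membership in PSPACE.

## Appendix

**Proof of Lemma 2.** Every outcome is at least $-2N$, so a small positive bid earns positive revenue. In equilibrium, every demand is therefore positive. By (2), $z\le2+w\max\{Z,0\}$. Summing over the chain gives

$$Z\le2(|s|+2N). \tag{10}$$

*Existence.* Suppose the successors have an SPE with upper semicontinuous outcome $F(x)$. The new user's revenue is upper semicontinuous in $(s,x)$. By (10), it is negative for large $x$, locally uniformly in $s$. Thus the maximizers form a nonempty compact set. Choose one with the largest $F(x)$.

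An optimal bid is positive, so its destination $x$ remains feasible from nearby states. The optimal revenue is therefore lower semicontinuous in $s$. If $s_j\to s$, every limit point of the chosen maximizers is consequently a maximizer at $s$. Our choice among maximizers makes the new outcome upper semicontinuous, which completes the induction.

*The bound.* Fix $R\ge5N$ and put $\bar w=\varepsilon^{1.04}$. For each $t$, consider the SPEs of the last $t$ users from states with $|s|\le R(2-t/N)$. By (10), their first moves satisfy $|z|\le2+5\bar wR\le R/N$. Play therefore stays in these ranges. Let $\zeta$ be the supremum of these $|z|$. Then $|e|\le N\zeta$ and $|Z|\le2R$ in these ranges.

The alternative move $3wR$ also stays in range, and its demand does not exceed capacity. Comparing the two moves in (3) and taking suprema gives

$$\zeta^2\le18\bar w^2R^2+4\bar wR\zeta.$$

Hence $\zeta\le7\bar wR$. For a given starting state, take $R=5N(1+|s|)$ and apply (1). ∎

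**Proof of Lemma 4.** In (i), the move is a local maximum of the revenue computed along the piece's line. That function is concave, so the move is its unique maximizer.

For (ii), consider the alternative destination $x_0=s+3w\varepsilon$. Its demand does not exceed capacity. Eqn. (3) gives

$$(x-s)^2\le kw\big(e(x)-e(x_0)\big)+O(w\varepsilon^2). \tag{11}$$

Take the largest spike containing $x$ or $x_0$, and let $\rho$ be its radius. Both excesses have absolute value at most $\rho$, so the right side is at most $3w\rho$. The points $s,x,x_0$ are therefore within $2\sqrt{w\rho}$ of each other. ∎

**Proof of Lemma 5.** By isolation and Lemma 4, a move from the enlarged spike ends in the original spike or in a piece. The new excess is $e(x)+x-s$. For a move ending in a piece, it is $O(\varepsilon^2)$. Let $x^*$ be a peak.

(a) The upper bound follows from $|x-s|\le2\sqrt{w\rho}$. For the lower bound, take $s=x^*-3w\varepsilon$. Eqn. (11) gives $e(x)\ge h^--O(\varepsilon^2)$. The new excess is then at least $h^--3\sqrt{w\rho}$.

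(b) A free user maximizes

$$G(x)=w\,e(x)-(x-s)^2$$

up to an error $O(w\varepsilon^2)$. Suppose $x$ lies in the spike. If $s$ does too, the new excess is at most $3\rho$. Otherwise, comparison with $x=s$ bounds it by $\rho+\sqrt{w(h^++O(\varepsilon^2))}$.

For the lower bound, take $s=x^*-\sqrt{w(h^--C\varepsilon^2)}$ with $C$ a large constant. The peak beats every destination in a piece, so the move ends in the spike. The new excess is at least $x^*-s-3\rho$. Finally, the new radius is at most $100h^-+20\sqrt{wh^-}$. ∎

**Proof of Lemma 6.** Let $\bar x$ be the center, $w_0$ the tight user's weight, and $w=\varepsilon^{1.1}$. Here $o(1)$ refers to $\varepsilon\to0$. Near $\bar x$, the outcome is $\max\{L_0,L_1\}$. The two lines cross at $\bar x+O(\varepsilon^2)$, and their slopes differ by $(1+o(1))w_0/2$. By Lemma 4, in the first two steps we need only consider states and destinations within $4\varepsilon^{1.5}$ of $\bar x$.

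*First free user.* The revenue along either line is at most the true revenue, with equality where that line is active. An optimal move therefore maximizes the revenue along one of the lines, and has size at most $3w\varepsilon$. Every new outcome lies on one of

$$L_i'=L_i+\frac{wf_i(L_i+f_i-1)}{2(1-wf_i)},\qquad i=0,1.$$

We may keep the radius $\varepsilon^{1.9}$, with $L_0'$ on the left of the spike and $L_1'$ on its right. In the region considered, $L_1-L_0=O(w_0\varepsilon^{1.5})$. The displayed fraction has derivative $(1+o(1))w/2$ in $f_i$. Hence

$$L_1'-L_0'=(1+o(1))\,ww_0/4.$$

*Second free user.* Put $h=w\sqrt{w_0}/2$, so that $\varepsilon^{1.65}/2\le h\le\varepsilon^{1.62}$. The revenue along $L_0'$ is a constant minus $(1+o(1))(z-z^0)^2$, where $z^0=o(h)$. An outcome on $L_1'$ adds $(1+o(1))h^2$. Thus every optimal move has size at most $(1+o(1))h$.

From $s=\bar x-h/2$, the destination $\bar x+2\varepsilon^{1.9}$ beats every outcome on $L_0'$. An optimal destination is therefore at least $\bar x-\varepsilon^{1.9}$. We obtain a spike of radius $2h$ with height in $[h/3,2h]$.

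*Remaining users.* Let $\gamma_j$ be either height bound divided by $gK^{j-M}$, just before user $j$ is added. Then $\varepsilon\le\gamma_0\le1$. Inductively $\gamma_j\le2$, and Lemma 5(b) gives

$$\gamma_{j+1}=\sqrt{\gamma_j}\,(1+O(1/K)).$$

Hence $|\log\gamma_M|\le2^{-M}\log(1/\varepsilon)+O(1/K)=O(1/K)$. The radius bound also follows from Lemma 5(b). ∎

**Proof of Lemma 7.** The enlarged radii are below $36\sigma'$. The chosen interval thus contains the enlargements, and it is a spike by Lemma 4.

Measure positions and new excesses in units of $\sigma'$, with the probe at $0$. Measure $G$ in units of $(\sigma')^2$. From a state $s$ in the interval, destinations in $J_0,J_*,J_1$ have values at most

$$h_0-(s+d)^2,\qquad r-s^2,\qquad h_1-(s-D+d)^2,$$

up to $O(\eta)$. The peaks attain these values up to $O(\eta)$. Destinations in pieces have value at most $O(\eta)$, and one close to $s$ has value at least $-O(\eta)$. The new excess is the destination minus $s$, up to $O(\eta)$.

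*Upper bound.* If $J_i$ is chosen for $i\in\{0,1\}$, comparison with a piece bounds the new excess by $\sqrt{h_i}+O(\eta)$. The parabola of $J_*$ exceeds that of $J_0$ by $2d(s+\psi)$. If $J_*$ is chosen, the new excess is therefore at most $\psi+O(\eta)$. If a piece is chosen, it is $O(\eta)$.

*Lower bound.* Let $C$ be a large constant.

- At $s=-d-\sqrt{h_0}+C\eta$, the peak of $J_0$ beats the pieces. The user enters $J_0$ or a spike to its right, so the new excess is at least $\sqrt{h_0}-O(\eta)$.
- At $s=-\psi+C\eta$, the peak of $J_*$ beats $J_0$. It beats the pieces because $r-\psi^2\ge0.19$. The new excess is at least $\psi-O(\eta)$.
- If $J_1$ is present, take $s=D-d-\sqrt{h_1}+C\eta$. Then $s\ge1.9$, so the other two parabolas are below $-1$. The user enters $J_1$, and the new excess is at least $\sqrt{h_1}-O(\eta)$.

These conclusions hold in every SPE, so one of these states is the required peak. ∎

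**Proof of Lemma 8.** We check the sizes, the positions, the probes and the signals in turn. The last three checks form a single induction on the users added.

*Sizes.* We have $\log Q=\Theta(\ell^2)$ and $\log P=\Theta(\ell^4)$. Before amplification, $A$ equals $A_*=\delta2^{-n-2}/\Lambda$. Hence $T=O(mn\log Q)$, and the number of users is $O(TM)=O(\ell^8\log\ell)$.

All scales $\sigma_t$, all numbers $gK^{-M}$, and all weights other than $\varepsilon^{1.1}$ are within a factor $2^{O(\ell^9)}$ of $\sigma_T$. They therefore lie in $[\varepsilon^{1.06},\varepsilon^{1.04}]$. This gives (1) and the numerical hypotheses of Lemma 6. All powers used to define the instance are rational and have polynomial length. We also note that $E$, $N$ and $2^{O(mn)}$ are $Q^{o(1)}$.

*Positions.* The round for level $i$ starts with $2^{i-1}$ pieces, whose addresses are the $X_b$. For $i>1$, each contains the interval of radius $\lambda_{i-1}/2$ about its address. By Lemma 3, the round splits it at $X_b+\lambda_i$, producing addresses $X_b$ and $X_b+D_i$. Since $4\lambda_i\le D_i\le6\lambda_i$, the same interval property holds for the next round.

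A round for Part 1 splits the piece containing $X_b$ at $X_b+d\sigma_{t+1}$. These offsets decrease by a factor of at least $P/4$ each round. Every other piece descended from assignment $b$ has address $X_b+O(N\varepsilon^{1.1})$ and lies to the right of an earlier probe of Part 1. Its switching point is outside it, so it is not split. In the same way, the final round creates exactly the signals (7).

Consider a probe for stage $t$. Other spikes from its own or later planting rounds, including merged signals, have centers at least $d\sigma_{t+1}/2$ away. Before stage $t$, all these spikes have radius $O(\sigma_t)$, by the height estimates below. Also, any two signals are separated by an unused probe. Hence spikes remain isolated except in the intended gates, and those gates meet the separation hypothesis of Lemma 7.

*Probes.* Every $c$ in the table is $o(1)$. Thus $r=2+o(1)$ if $d=1$, and $r=23/16+o(1)$ if $d=1/4$. Put $\tau=t-j$. Since

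$$\frac{\log2}{\log1.6}=1.47\ldots,\qquad \frac{2\log(23/16)}{\log1.6}=1.54\ldots,$$

Eqn. (8) gives $Q_t^{1.4}\le g/\sigma_\tau\le Q_t^{1.6}$. The schedule makes $\tau$ strictly increasing from one gate to the next.

Every user added after this probe's planting round and before stage $\tau$ has weight at most $Q_t\sigma_\tau$:

- Stage weights are nondecreasing. If $\tau>0$, stage $\tau-1$ has weight exactly $Q_t\sigma_\tau$.
- A later round for a probe with $\tau'<\tau$ uses free weights at most $\sigma_{\tau'}Q_{\tau'}^{1.725}$. This is below the weight of stage $\tau'$. The round for the signals uses free weights at most $P^{1/8}\sigma_0$.
- A later tight user has weight $\varepsilon^{1.1}$, or has weight $2D_i\le12\sigma_\tau$.

By Lemma 5(a), each such user changes the height by a relative amount $O(Q_t^{-0.2})$. The same holds for the radius. Including the planting error, the total relative error is $O(Q_t^{-1/8})$, and the radius stays below $100$ times the height.

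At each of the stages $\tau,\dots,t-1$, Lemma 5(b) takes the square root of the height measured in the current scale. Its relative error is $O(Q_t^{-0.2})$. The probe therefore reaches its gate with height $\sigma_t(r+O(Q_t^{-1/8}))$.

*Signals.* Define ideal heights by the formulas in Lemmas 5(b) and 7, with the error terms dropped. These formulas have an absolute Lipschitz constant in the range used. In Part 1, actual and ideal heights, measured in the current scale, differ by at most

$$2^{O(T)}P^{-1/8}=Q^{O(mn)-2^m/8}\le Q^{-1/8}.$$

There are $O(mn)$ further stages, so the final difference is at most $Q^{-1/8+o(1)}$.

Next, let $\Delta$ be the largest difference between an ideal scaled height and $1+B+AU$. The read gate gives $\Delta=O(\delta^2)$. For each row of the table, the first-order map has Lipschitz constant at most $A'/A$, where $A'$ is the new value of $A$. As long as $\Delta\le A$, we have

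$$\frac{\Delta'}{A'}\le\frac\Delta A+O\!\left(\frac{(B+A)^2}{A}\right).$$

We sum the errors over three ranges.

- Before amplification, $B+A\le\delta$. Including the rescaling by $\Lambda$, these stages contribute $O(n\delta^2/A_*)=O(1/Q)$.
- During amplification, $B\le\delta+A$ and $A$ doubles. These stages contribute $O(\delta^2/A_*+Q^{-1/16})$.
- Afterwards, $B\le(n+2)A$ and $A$ halves. These stages contribute $O(n^2Q^{-1/16})$.

Thus $\Delta/A=o(1/E)$ throughout. In particular, all signal heights and all values of $\psi$ stay in the ranges required by Lemma 7.

The final $A$ is $Q^{-1/16+o(1)}$. Combining the two error estimates, the last spike has height

$$\sigma_T\big(1+B+AU_0+o(A/E)\big).$$

It is centered at $0$, and every probe has been used. Since $U_0=0$ for a true formula, $U_0\ge1/E$ for a false one, and $A/E=Q^{-1/16+o(1)}$, the lemma follows. ∎
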